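\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{{\cal U}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cE}{{\cal E}}

\begin{document}

\title{\bf\Large Ordinary Proximal Mappings Suffice to Remove Large Eigenvalues in Linearly Constrained Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

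\begin{abstract}
When a nonsmooth convex term is available only through its ordinary proximal mapping, majorized splitting methods take steps governed by the largest eigenvalue of the majorization operator. We show that the complexity of the problem is not governed by that eigenvalue. If the eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$ and a solution lies within distance $R$, then $O(R\sqrt{\lambda_{l+1}/\eps})+\widetilde O(l+1)$ gradients and ordinary proximal mappings give an $\eps$-optimal point. One deterministic method achieves this for all $l$ at once, without knowing the operator and without assuming that the smooth term is quadratic. For every spectrum, its number of oracle calls is optimal among deterministic methods up to a $\log\log$ factor. In high dimension the same is true of its number of proximal mappings alone, even against methods that are given a quadratic smooth term in full. For linearly constrained two-block problems, the large singular values of the constraint operators are removed in the same way.
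\end{abstract}

{\small
\noindent{\bf Keywords.} Convex composite optimization, Majorization, Proximal mapping, Low-rank proximal terms, Oracle complexity

\noindent{\bf AMS subject classifications.} 90C25, 90C60, 65K05}

\section{Introduction}

Our subject is the two-block problem
\begin{equation}\label{P}
\min_{x,y}\ \{p(x)+f(x)+q(y)+g(y)\mid A^*x+B^*y=c\}
\end{equation}
on finite dimensional Euclidean spaces. The functions $p$ and $q$ are closed, proper and convex. The functions $f$ and $g$ are convex and differentiable, with curvature bounded by positive semidefinite operators $\widehat\Sigma_f$ and $\widehat\Sigma_g$.

Li, Sun and Toh \cite{LST} solve \eqref{P} by a majorized alternating direction method of multipliers (ADMM), whose $x$-step has the form
\begin{equation}\label{sub}
\min_x\ p(x)+\tfrac12\ip{x}{{\cal P}x}+\ip{d}{x},\qquad {\cal P}=\widehat\Sigma_f+S+\sigma AA^* .
\end{equation}
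They allow $S$ to be indefinite in order to make ${\cal P}$ small while keeping \eqref{sub} easy. Their recipes for ${\cal P}$ \cite[Section 4.2]{LST} depend sharply on $p$. If $p\equiv0$, they use a multiple of the identity plus a low-rank term, so that a few large eigenvalues do not shorten the step in the other directions. For a general $p$, they use ${\cal P}=\rho I$, so that \eqref{sub} is an \emph{ordinary} proximal mapping, such as soft thresholding or projection onto the semidefinite cone. In that recipe $\rho\ge\frac12\lambda_{\max}(\widehat\Sigma_f+\sigma AA^*)$. Other work has sharpened the admissible constants \cite{HMY}, accelerated the method \cite{OCLP,ZLZ}, and proved lower bounds in terms of operator norms \cite{OX}. We ask whether dependence on the largest eigenvalue is the price of knowing $p$ only through its proximal mapping.

For unconstrained quadratics, conjugate gradients pay only an additive cost for $l$ outlying eigenvalues \cite{AL}. Liu et al.\ \cite{LZ} give spectrum-dependent bounds for quadratics and for functions with Lipschitz Hessians. Karmarkar, O'Carroll and Sidford \cite{KOS} reduce the number of matrix-vector products for matrix games by learning a low-rank model. Closest to our work are recent combinations of acceleration and cutting planes. Mart\'inez-Rubio et al.\ \cite{MBGM} obtain rates faster than $1/N^2$ on $\ell_p$ balls, Loginov et al.\ \cite{LG} give bounds in terms of the Gaussian width of a known domain, and \cite{all} treats the dependence on the dimension. These results count calls to the objective or to the matrix, while the feasible set, if there is one, is given explicitly. When the nonsmooth term is itself an oracle, one subproblem in a metric with a rank-$l$ correction becomes an $l$-dimensional equation involving ordinary proximal mappings \cite{BFO}. Solving it by cutting planes at every iteration \emph{multiplies} the number of proximal mappings by about $l$.

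We prove that the cost can be made \emph{additive}. The core problem is
\begin{equation}\label{C}
\min_u\ F(u):=\psi(u)+h(u),
\end{equation}
where $\psi$ is given by its proximal mapping and $h$ has an unknown majorization operator with eigenvalues $\lambda_i$. Define
\begin{equation}\label{index}
\nu_*(\eps):=\min\Big\{\nu\in\{1,2,\dots\}\ \Big|\ \sum_i\log_+\frac{\lambda_iR^2}{\eps\nu^2}\le\nu\Big\},\qquad
\chi:=\log\Big(3+\frac{\lambda_1R^2}{\eps}\Big).
\end{equation}
Theorem \ref{upper} shows that $O(\nu_*(\eps)(1+\log\chi))$ gradients and ordinary proximal mappings suffice. Theorem \ref{lower} shows that deterministic methods need $\Omega(\nu_*(\eps))$ gradients and, in high dimension, $\Omega(\nu_*(\eps))$ proximal mappings even for a known quadratic $h$. For polynomially decaying spectra the bounds agree up to constants. Corollary \ref{constr} carries the upper bound over to \eqref{P}.

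Our method never solves a subproblem with $\psi$ in the learned metric. It keeps a polyhedron of candidates, each consisting of a point, a level and an affine minorant of $\psi$. A barrier for this polyhedron serves as a model of $\psi$, and steps on the model cost no oracle calls. One ordinary proximal mapping then produces two cuts, and either a cut or the model step makes progress. The alternative between descent and cutting also drives \cite{MBGM,all}, and barriers on evolving approximations appear in \cite{DJ}. We further use inscribed ellipsoids \cite{TKE}, space dilation along gradient differences \cite{Shor} and aggregation \cite{Kiwiel}. The method is not an ADMM. It uses function values, solves auxiliary convex programs exactly and has large constants, so our claims concern oracle complexity and not practical speed.

Section 2 collects the assumptions and a lemma on ellipsoids. Section 3 gives the method and its one-step estimates, and Section 4 analyzes one run. Section 5 proves the upper and lower complexity bounds.

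\medskip
{\bf Notation.}
\begin{itemize}
\item $\|u\|_M^2:=\ip{u}{Mu}$ and $\log_+t:=\log\max\{1,t\}$. Constants in $O(\cdot)$ are absolute unless indicated by a subscript.
\item $\Prox_{t\psi}(v)$ is the minimizer of $\psi+\frac1{2t}\|\cdot-v\|^2$.
\item For $C\succ0$, $E(\omega,C):=\{\omega'\mid\|\omega'-\omega\|_{C^{-1}}\le1\}$. This ellipsoid satisfies a linear inequality with normal $a$ exactly when the slack at $\omega$ is at least $\|a\|_C$.
\end{itemize}

\section{Preliminaries}

Problem \eqref{C} is posed on a Euclidean space $\cU$ of dimension $n$, and the starting point is the origin.

\begin{assumption}\label{A1}
The function $\psi$ is closed, proper and convex, $h:\cU\to\mathbb R$ is convex and differentiable, and for some $\Sigma\succeq0$,
$$h(u')\le h(u)+\ip{\nabla h(u)}{u'-u}+\tfrac12\|u'-u\|_\Sigma^2\qquad\forall\,u,u'\in\cU .$$
\end{assumption}

This is assumed throughout. By \cite[Theorem 2.1.5]{Nes}, applied in the norm $\|\cdot\|_\Gamma$, every $\Gamma\succ0$ with $\Gamma\succeq\Sigma$ satisfies
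\begin{equation}\label{coco}
\|\nabla h(u')-\nabla h(u)\|_{\Gamma^{-1}}^2\le\ip{\nabla h(u')-\nabla h(u)}{u'-u}.
\end{equation}

\begin{assumption}\label{A2}
Numbers $R,\eps>0$ are given, and there is a point $\bar u$ with $\|\bar u\|\le R$ and $F(\bar u)\le\inf F+\eps$.
\end{assumption}

\begin{definition}
A \emph{gradient call} at $v$ returns $h(v)$ and $\nabla h(v)$. A \emph{proximal call} at $(v,t)$, where $t>0$, returns $\Prox_{t\psi}(v)$ and the values of $\psi$ at this point and at $v$. Other computations are not counted.
\end{definition}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, put $\lambda_i:=0$ for $i>n$, and let $\Lambda(\lambda):=\sum_i\log_+(\lambda_i/\lambda)$. The inequality in \eqref{index} holds for every $\nu\ge\nu_*(\eps)$. Directly from the definition, for every integer $m\ge1$ and every $\lambda>0$,
\begin{equation}\label{idx}
\nu_*(\eps/m^2)\le m\,\nu_*(\eps),\qquad \nu_*(\eps)\le1+R\sqrt{\lambda/\eps}+\Lambda(\lambda).
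\end{equation}

Next, let $\Pi\succeq0$, and let $\cK$ be a polyhedron with nonempty interior that contains no line with direction in $\ker\Pi$. Define
\begin{equation}\label{barrier}
\cB_\cK(\omega):=\min\{\tr(\Pi C)-\log\det C\mid C\succ0,\ E(\omega,C)\subseteq\cK\}
\end{equation}
on the interior of $\cK$, and $\cB_\cK:=+\infty$ elsewhere. The minimum is attained, because the normals $a_i$ of $\cK$ satisfy $\Pi+\sum_ia_ia_i^*\succ0$ and each $\|a_i\|_C$ is bounded. We write $C(\omega)$ for a minimizer. The following is a regularized form of the volume estimate for inscribed ellipsoids \cite{TKE}.

\begin{lemma}\label{ell}
\begin{itemize}
\item[$(a)$] $\cB_\cK$ is convex, and $C(\omega)^{-1}\succeq\Pi$.
\item[$(b)$] Let $\varphi-\|\cdot\|_\Pi^2$ be convex, and let $\omega$ minimize $\varphi+\cB_\cK$ with finite value $w$. If $E(\omega',C')\subseteq\cK$ and $\varphi(\omega')+\tr(\Pi C')-\log\det C'<w+\frac1{50}$, then
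$$\omega'\in E(\omega,C(\omega)/4)\subseteq E(\omega',C').$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $E(\omega,C)$ and $E(\omega',C')$ lie in $\cK$, and put $d:=\omega'-\omega$. A linear change of variables shifts $\cB_\cK$ by a constant, so we may assume $C=I$ and $C'=D^2$ with $D\succ0$ diagonal. For $t\in[0,1]$, the ellipsoid with center $\omega+td$ and matrix $C_t:=((1-t)I+tD)^2$ lies in $\cK$ by the triangle inequality. Also $\tr(\Pi C_t)-\log\det C_t$ is convex in $t$. Hence $\cB_\cK$ is convex. Subtracting a small positive semidefinite operator from $C(\omega)$ preserves feasibility, and so $\Pi-C(\omega)^{-1}\preceq0$. This proves (a).

For (b), take $C=C(\omega)$. Consider an inequality of $\cK$ with normal $a$ and slacks $s,s'$ at $\omega,\omega'$. For $\widetilde C:=D+\frac14dd^*$ we have
$$\|a\|_{\widetilde C}^2\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2 .$$
Thus both $C_{1/2}$ and $\widetilde C$ are feasible at the midpoint $\omega+d/2$. There $\varphi$ is at most $\frac12(\varphi(\omega)+\varphi(\omega'))-\frac14\|d\|_\Pi^2$. Moreover, $C_{1/2}$ and $D$ are both at most $\frac12(I+D^2)$. Comparing the two midpoint values with $w$ gives
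$$\sum_i\log\frac{(1+D_{ii})^2}{4D_{ii}}<\frac1{100},\qquad \log\Big(1+\frac14\|d\|^2_{D^{-1}}\Big)<\frac1{100}.$$
The first inequality forces $\frac45<D_{ii}<\frac54$, and the second then gives $\|d\|<\frac14$. Finally, $\|\omega''-\omega\|\le\frac12$ implies $\|D^{-1}(\omega''-\omega')\|\le\frac54\cdot\frac34<1$.
\end{proof}

\section{A majorized proximal localization method}

We describe one run in normalized units; Section 5 supplies the scaling. Its inputs are an integer $\nu\ge1$, a number $K\ge1$ and a point $u^0\in\operatorname{dom}\psi$. Put
$$\kappa:=\frac K\nu,\qquad\theta:=\frac\kappa{1+\kappa},\qquad
\beta(s):=-\frac{2s}\kappa-\log s\ \ (s>0),\qquad\beta(s):=+\infty\ \ (s\le0).$$
The method maintains an iterate $u$, an operator $M\succeq I$ and a polyhedron $\cK$. The tentative majorization of $h$ at $v$ is
$$\hat h(\cdot\,;v):=h(v)+\ip{\nabla h(v)}{\cdot-v}+\frac1{2\kappa}\|\cdot-v\|_M^2 .$$
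The proximal term $M/\kappa-\Sigma$ may be indefinite, so $\hat h$ need not majorize $h$.

The points of $\cK$ are $\omega=(\xi,r,\zeta,b)\in(\cU\times\mathbb R)^2$. Here $\xi$ is a candidate solution, $r$ is a candidate value, and $L_\omega:=\ip\zeta\cdot+b$ is a candidate minorant of $\psi$. Superscripts on $\omega$ carry over to its components. Define
\begin{align}
s_v(\omega)&:=h(v)+L_\omega(v)-r,\nonumber\\
\hat s_v(\omega)&:=\min_{v'}\{\hat h(v';v)+L_\omega(v')\}-r=s_v(\omega)-\frac\kappa2\|\nabla h(v)+\zeta\|^2_{M^{-1}} .\label{shat}
\end{align}
With $\Pi:=\Diag(I,0,M^{-1},0)$ in \eqref{barrier}, we associate with each concave function $s$ the convex potential
$$\Phi_\cK[s](\omega):=\|\xi\|^2+\beta(s(\omega))+\cB_\cK(\omega).$$
It can only increase when $s$ decreases or $\cK$ shrinks. The Majorized PLM (proximal localization method) is as follows.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
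{\bf Majorized PLM.} Set $u:=u^0$, $M:=I$ and
$$\cK:=\{\omega\mid r\ge F(u^0)-K,\ \ L_\omega(u^0)\le\psi(u^0)\}.$$
Perform Steps 1--4 a total of $2000\nu$ times, and return $u$.
\begin{description}
\item[Step 1.] Let $\omega^c$ minimize $\Phi_\cK[\hat s_u]$, and put $\cE:=E(\omega^c,C(\omega^c)/4)$. Let $(a,r_a)$ be the $(\xi,r)$-part of a point of $\cE$ with smallest $r$, and put $v:=(1-\theta)u+\theta a$. Let $\omega'$ maximize $\hat s_v(\omega)-(1-\theta)s_u(\omega)+\theta r$ over $\cE$.
\item[Step 2.] Compute $\tilde u:=\Prox_\psi(a+\zeta')$ and the affine minorant of $F$
$$\ell:=h(v)+\ip{\nabla h(v)}{\cdot-v}+\psi(\tilde u)+\ip{a+\zeta'-\tilde u}{\cdot-\tilde u}.$$
Obtain $\cK^+$ from $\cK$ by adding the two cuts
\begin{equation}\label{cuts}
\ell(\xi)+1-\tfrac14\|\nabla\ell\|^2_{M^{-1}}\le r,\qquad L_\omega(\tilde u)\le\psi(\tilde u)+\tfrac12\|\tilde u-a\|^2 .
\end{equation}
\item[Step 3.] Let $\omega^+$ minimize $\Phi_{\cK^+}[\min\{\hat s_u,\hat s_v\}]$, with value $w^+$. With $\alpha$ from Lemma \ref{agg}, put
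$$u':=u-\kappa M^{-1}(\nabla h(u)+\zeta^+),\quad v':=v-\kappa M^{-1}(\nabla h(v)+\zeta^+),\quad u^+:=(1-\alpha)u'+\alpha v' .$$
\item[Step 4.] If $h(u')\le\hat h(u';u)$ and $h(v')\le\hat h(v';v)$, set $u:=u^+$ and $\cK:=\cK^+$ (a \emph{serious step}). Otherwise let $e$ be $\nabla h(u')-\nabla h(u)$ or $\nabla h(v')-\nabla h(v)$, for a pair that fails the test. Keep $u$ and $\cK$, and set $M:=M+3ee^*/\|e\|^2_{M^{-1}}$ (a \emph{null step}).
\end{description}}}
\bigskip

We call an iteration \emph{exceptional} if the potential in Step 1 or Step 3 is identically $+\infty$. If this happens in Step 1, we put $v:=u$ and $\cK^+:=\cK$ and go to Step 3. In either case we let $\omega^+$ maximize $\min\{\hat s_u,\hat s_v\}$ over $\cK^+$, and put $w^+:=+\infty$. After an exceptional serious step the method stops and returns $u$.

\begin{remark}
An iteration uses at most one proximal call and four gradient calls. Its auxiliary problems involve only stored vectors and numbers, and they are convex in $(\omega,C^{1/2})$.
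\end{remark}

\begin{lemma}\label{agg}
The minimizers and maximizers in the method exist. The optimality conditions for $\omega^+$ provide $\alpha\in[0,1]$ such that, if the step is serious,
$$\Phi_{\cK^+}[s_{u^+}](\omega)\ge w^++\|\xi-\xi^+\|^2\qquad\forall\,\omega .$$
\end{lemma}

\begin{proof}
Taking $r$ and $-b$ large shows that each polyhedron has interior points. The two initial inequalities exclude lines with direction in $\ker\Pi$. If $\sigma_1,\sigma_2\ge0$ are their slacks, then
$$\hat s_u(\omega)={\rm const}+\ip\zeta{u-u^0}-\tfrac\kappa2\|\nabla h(u)+\zeta\|_{M^{-1}}^2-\sigma_1-\sigma_2 .$$
Hence $(r,\zeta,b)$ is bounded on each superlevel set of $\hat s_u$ in $\cK$. It follows that the objectives in Steps 1 and 3, as functions of $(\omega,C)$, have compact sublevel sets. The exceptional maximizer also exists, since the projection of $\cK^+$ on $(r,\zeta,b)$ is closed.

By \eqref{shat}, the tangent of $\hat s_v$ at $\omega^+$ is $\omega\mapsto\hat h(v';v)+L_\omega(v')-r$, and similarly for $\hat s_u$. Every supergradient of $\min\{\hat s_u,\hat s_v\}$ is a convex combination of the gradients of the active functions. So, for some $\alpha\in[0,1]$, the point $\omega^+$ remains optimal, with the same value, when this minimum is replaced by the affine function
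$$\bar s(\omega):=(1-\alpha)\hat h(u';u)+\alpha\hat h(v';v)+L_\omega(u^+)-r .$$
In the exceptional case this gives $\bar s\le0$ on $\cK^+$, so $\Phi_{\cK^+}[\bar s]\equiv+\infty$. Otherwise, convexity of $\Phi_{\cK^+}[\bar s]-\|\xi\|^2$ gives $\Phi_{\cK^+}[\bar s]\ge w^++\|\xi-\xi^+\|^2$. For a serious step, $s_{u^+}\le\bar s$ by convexity of $h$, and the assertion follows.
\end{proof}

\begin{lemma}\label{null}
After $J$ null steps, $\det M=4^J$ and $J\log2\le\sum_i\log_+(6\kappa\lambda_i)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be obtained from $6\kappa\Sigma$ by raising all eigenvalues below $1$ to $1$. Let $d$ be the difference $u'-u$ or $v'-v$ of the failing pair. By convexity, $\ip ed>\|d\|_M^2/(2\kappa)$. The Cauchy--Schwarz inequality and \eqref{coco}, applied to $\Gamma/(6\kappa)$, give
$$\|e\|^2_{M^{-1}}\ge\frac{\ip ed^2}{\|d\|_M^2}>\frac{\ip ed}{2\kappa}\ge3\|e\|^2_{\Gamma^{-1}} .$$
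Thus a null step multiplies $\det M$ by $4$ and $\det(\Gamma+M-I)$ by at most $2$. Therefore $4^J\le\det(\Gamma+M-I)\le2^J\det\Gamma$.
\end{proof}

The next result is the main estimate. It shows that one ordinary proximal mapping gives a fixed amount of progress, whatever $M$ may be.

\begin{proposition}\label{gain}
Suppose that at the start of an iteration
\begin{equation}\label{inv}
\Phi_\cK[s_u](\omega)\ge w+\|\xi-\xi^\circ\|^2\qquad\forall\,\omega .
\end{equation}
\begin{itemize}
\item[$(a)$] If the iteration is not exceptional, then
$$w^+-w\ge\max\big\{\tfrac1{50},\ \|\xi^c-\xi^\circ\|^2+\|\xi^+-\xi^c\|^2\big\}.$$
\item[$(b)$] After a null step, \eqref{inv} holds with $w-3$ in place of $w$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $w^c$ be the optimal value in Step 1. The potentials satisfy
$$\Phi_\cK[s_u]\le\Phi_\cK[\hat s_u]\le\Phi_{\cK^+}[\min\{\hat s_u,\hat s_v\}].$$
Hence $w^c\ge w+\|\xi^c-\xi^\circ\|^2$ and $w^+\ge w^c+\|\xi^+-\xi^c\|^2$.

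Suppose that $w^+<w+\frac1{50}$. For $\varphi:=\|\xi\|^2+\beta\circ\hat s_u$, the function $\varphi-\|\cdot\|^2_\Pi$ equals $-\log\hat s_u$ plus an affine function, and so is convex. Apply Lemma \ref{ell}(b) to $\omega^c$ and the optimal ellipsoid in $\cK^+$ centered at $\omega^+$. We get $\omega^+\in\cE\subseteq\cK^+$. In particular, $(a,r_a)$ satisfies the first cut in \eqref{cuts} and $\omega'$ satisfies the second.

Write $\ell=\ell_h+\ell_\psi$ for the two linearizations in Step 2. The second cut gives
$$L_{\omega'}(a)\le\psi(\tilde u)+\tfrac12\|a-\tilde u\|^2+\ip{\zeta'}{a-\tilde u}=\ell_\psi(a)-\tfrac12\|a-\tilde u\|^2 .$$
Since $\nabla\ell=(\nabla h(v)+\zeta')+(a-\tilde u)$ and $M\succeq I$, the first cut gives
$$\ell_h(a)+\ell_\psi(a)\le r_a-1+\tfrac12\|\nabla h(v)+\zeta'\|^2_{M^{-1}}+\tfrac12\|a-\tilde u\|^2 .$$
Also $h(v)=\ell_h(v)\le(1-\theta)h(u)+\theta\ell_h(a)$. These three inequalities and $\theta\le\kappa$ yield
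$$\hat s_v(\omega')-(1-\theta)s_u(\omega')+\theta r'
\le\theta\big(\ell_h(a)+L_{\omega'}(a)\big)-\tfrac\kappa2\|\nabla h(v)+\zeta'\|^2_{M^{-1}}\le\theta(r_a-1).$$
By the choice of $\omega'$, the same bound holds at $\omega^+\in\cE$, and $r^+\ge r_a$. With $s:=s_u(\omega^+)>0$ we obtain $\hat s_v(\omega^+)\le s-\theta(s+1)$. Since $\beta$ is convex and decreasing,
$$\beta(\hat s_v(\omega^+))\ge\beta(s)+\theta(s+1)\Big(\frac2\kappa+\frac1s\Big)\ge\beta(s)+\theta\Big(\frac1\kappa+1\Big)=\beta(s)+1 .$$
Thus $w^+\ge\Phi_\cK[s_u](\omega^+)+1\ge w+1$. This contradiction proves (a).

For (b), let $M_+$ be the updated operator, and let $C$ attain the new barrier at $\omega$. By Lemma \ref{ell}(a), its $\zeta$-block satisfies $C_\zeta\preceq M_+$. The old barrier therefore exceeds the new one by at most
$$\tr\big((M^{-1}-M_+^{-1})C_\zeta\big)\le\tr(M^{-1}M_+)-n=3 .\qedhere$$
\end{proof}

\section{Convergence analysis}

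We now show that the potential can grow by only $O(\nu)$ before the iterate becomes nearly optimal.

\begin{theorem}\label{run}
Suppose that $\bar u\in\operatorname{dom}\psi$ and
$$\|\bar u\|^2\le\nu,\qquad\|u^0\|^2\le4\nu,\qquad F(u^0)\le F(\bar u)+K,\qquad\log K\le\nu .$$
If the Majorized PLM makes $J\le2\nu$ null steps, then its output satisfies $F(u)\le F(\bar u)+2006$.
\end{theorem}

\begin{proof}
Let $u$, $M$ and $\cK$ be the final data, and let $N$ be the number of serious steps. Suppose that $F(u)>F(\bar u)+2006$.

\medskip\noindent{\bf An ellipsoid in $\cK$.}
Since $\psi$ is the supremum of its affine minorants, it has one, $\bar L$, with $h(u)+\bar L(u)=F(\bar u)+2006$. Define $\bar\omega$ by
$$\xi=\bar u,\qquad r=F(\bar u)+3,\qquad L_{\bar\omega}=\bar L-2002 .$$
Then $s_u(\bar\omega)=1$.

Let $a_0:=u^0$, and let $a_1,a_2,\dots$ be the points $a$ of the serious steps. Mark $a_0$, and then successively mark each $a_j$ whose distance from the last marked point exceeds $2000$. Put
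$$P:=I+\sum_{a_j\ {\rm marked}}(a_j,1)(a_j,1)^*\quad\hbox{on }\cU\times\mathbb R,\qquad\bar C:=\Diag(M^{-1},1,P^{-1}).$$
We claim that $E(\bar\omega,\bar C)\subseteq\cK$. Consider cuts \eqref{cuts} made when the operator was $M'\preceq M$. On the ellipsoid, since $\ell\le F$,
$$\ell(\xi)-r\le-3+\|\nabla\ell\|_{M^{-1}}+1\le-1+\tfrac14\|\nabla\ell\|^2_{(M')^{-1}},$$
which is the first cut. For the second, take a marked $a_j$ within distance $2000$ of $a$. Then
$$\|(\tilde u,1)\|_{P^{-1}}\le\|(a_j,1)\|_{P^{-1}}+\|a-a_j\|+\|\tilde u-a\|\le2002+\tfrac12\|\tilde u-a\|^2,$$
while $L_{\bar\omega}(\tilde u)\le\psi(\tilde u)-2002$. The two initial inequalities hold because $F(\bar u)\ge F(u^0)-K$ and $a_0$ is marked. This proves the claim. As $\beta(1)\le0$ and $\tr(\Pi\bar C)\le2n$, Lemma \ref{null} gives
\begin{equation}\label{up}
\Phi_\cK[s_u](\bar\omega)\le\nu+2n+J\log4+\log\det P .
\end{equation}
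This is finite, so by Lemma \ref{agg} no serious step was exceptional. Hence $N+J=2000\nu$.

\medskip\noindent{\bf Growth of the potential.}
Consider the initial data. The two slacks and $s_{u^0}(\omega)$ sum to $K$, so each is at most $K$ where the potential is finite. Replace the coordinate $b$ by $L_\omega(u^0)$, which changes neither determinants nor $\Pi$. Fischer's inequality then gives $\det C\le K^4\det C_\xi\det C_\zeta$ for every feasible $C$. Since $\tr X-\log\det X\ge n$ for $X\succ0$ on $\cU$, and $\beta(K)=-2\nu-\log K$, inequality \eqref{inv} holds initially with
$$\xi^\circ=0,\qquad w=2n-2\nu-5\log K .$$
After a serious step it holds with $(w^+,\xi^+)$ by Lemma \ref{agg}, and after a null step with $(w-3,\xi^\circ)$. Let $G$ be the sum of the gains $w^+-w$ over the serious steps. Proposition \ref{gain} gives
\begin{equation}\label{low}
N\le50G,\qquad\Phi_\cK[s_u](\bar\omega)\ge2n-7\nu+G-3J .
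\end{equation}

\medskip\noindent{\bf The determinant of $P$.}
By Lemma \ref{ell}(a), $\|a-\xi^c\|\le\frac12$ in each serious step. The path through the successive points $\xi^\circ,\xi^c,\xi^+$ starts at $0$ and has $2N$ segments. By Proposition \ref{gain}(a), their squared lengths sum to at most $G$. Therefore
$$\sum_{j=1}^N\|a_j-a_{j-1}\|\le2\sqrt\nu+N+\sqrt{2NG}\le2\sqrt\nu+60G .$$
Let $d_i>2000$ be the distances between consecutive marked points, and let $Q$ be the Gram matrix of the marked vectors $(a_j,1)$. Then $\det P=\det(I+Q)$. Replace each row of $I+Q$ after the first by its difference with the preceding row, and do the same for the columns. The determinant is unchanged, and the diagonal entries become $2+\|u^0\|^2$ and $2+d_i^2$. By Hadamard's inequality, and since $\log(2+d^2)\le d/120$ for $d\ge2000$,
\begin{equation}\label{det}
\log\det P\le\log(2+4\nu)+\frac1{120}\sum_id_i\le2\nu+\frac G2 .
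\end{equation}

Combining \eqref{up}, \eqref{low} and \eqref{det} gives $G/2\le10\nu+(3+\log4)J\le19\nu$. Thus $N+J\le1902\nu$, a contradiction.
\end{proof}

\section{The analysis of oracle complexity}

\subsection{The upper bound}

\begin{theorem}\label{upper}
There is a deterministic method which is given only $R$, $\eps$ and the two oracles, and which under Assumptions \ref{A1} and \ref{A2} stops at a point $\hat u$ with $F(\hat u)\le F(\bar u)+\eps$. For every $\lambda>0$, its total number of gradient and proximal calls is
\begin{equation}\label{main}
O\Big(R\sqrt{\lambda/\eps}+(1+\Lambda(\lambda))(1+\log\chi)\Big).
\end{equation}
This number is also
\begin{itemize}
\item[$(a)$] $O\big(\nu_*(\eps)(1+\log\chi)\big)$;
\item[$(b)$] $O\big(R\sqrt{\lambda_{l+1}/\eps}+(l+1)\chi(1+\log\chi)\big)$ for every $l\ge0$;
\item[$(c)$] $O_\gamma\big(1+(LR^2/\eps)^{1/(\gamma+2)}\big)$ if $\lambda_i\le Li^{-\gamma}$ for all $i$, where $L,\gamma>0$.
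\end{itemize}
\end{theorem}

\begin{proof}
For $j\ge0$ put
$$\Delta_j:=\eps\,2^{(3/2)^j-1},\qquad\eps_j:=\eps\,2^{(3/2)^j/2},\qquad F_j:=F+\frac{\Delta_j}{2R^2}\|\cdot\|^2 .$$
Call $u$ \emph{$j$-accurate} if $F_j(u)\le F(\bar u)+\Delta_j$. Such a point has $\|u\|\le2R$, because $F\ge F(\bar u)-\eps$ and $\Delta_j\ge\eps$. It suffices to find a $0$-accurate point.

To start, for $j=0,1,\dots$ put $\rho:=\Delta_j/R^2$ and minimize $\psi+\ip{\nabla h(0)}\cdot+\rho\|\cdot\|^2$ by one proximal call. Stop at the first index $j_0$ for which the minimizer satisfies $h(u)\le h(0)+\ip{\nabla h(0)}u+\frac\rho2\|u\|^2$. Comparison with $\bar u$ shows that $u$ is $j_0$-accurate. The test holds once $\rho\ge\lambda_1$, so $(3/2)^{j_0}=O(\chi)$ and $j_0=O(1+\log\chi)$.

For $j=j_0-1,\dots,0$, we turn a $(j+1)$-accurate point $u$ into a $j$-accurate one. Put $\delta:=\Delta_j/4012$ and $K:=\Delta_{j+1}/\delta$. For $\nu=\lceil\log K\rceil,\,2\lceil\log K\rceil,\,4\lceil\log K\rceil,\dots$, run the Majorized PLM on $\delta^{-1}F_j(R\,\cdot/\sqrt\nu)$ from $\sqrt\nu\,u/R$, until a run has at most $2\nu$ null steps. The added quadratic is assigned to $\psi$. Each proximal call for the resulting function is one proximal call for $\psi$.

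Since $F_j(u)\le F_{j+1}(u)\le F_j(\bar u)+\Delta_{j+1}$, Theorem \ref{run} applies with the point $\sqrt\nu\,\bar u/R$. In the original units, the output of the last run has $F_j$-value at most $F_j(\bar u)+\Delta_j/2\le F(\bar u)+\Delta_j$. It is therefore $j$-accurate.

The scaled smooth term has the majorization operator $R^2\Sigma/(\nu\delta)$. By Lemma \ref{null},
$$J\log2\le\sum_i\log_+\frac{6K\lambda_iR^2}{\delta\nu^2},$$
so $J\le2\nu$ whenever $\nu\ge\nu_*(\delta/(6K))$. The number $\delta/(6K)$ is an absolute constant times $\eps_j$, and $\log K=O((3/2)^j)$. By \eqref{idx}, the total number of calls is
\begin{equation}\label{total}
O\Big(\chi+\sum_{j<j_0}\nu_*(\eps_j)\Big).
\end{equation}
Now \eqref{main} follows from \eqref{idx}, from $\sum_j\eps_j^{-1/2}=O(\eps^{-1/2})$, and from $\chi\le\log(3+\lambda R^2/\eps)+\Lambda(\lambda)$.

For (a), take $\lambda=\eps\nu_*(\eps)^2/R^2$. For (b), take $\lambda=\max\{\lambda_{l+1},\eps/R^2\}$, so that $\Lambda(\lambda)\le l\chi$. In case (c), $\Lambda(\lambda)\le\gamma(L/\lambda)^{1/\gamma}$. Optimizing over $\lambda$ in \eqref{idx} gives $\nu_*(\eps_j)\le1+(1+\gamma)(LR^2/\eps_j)^{1/(\gamma+2)}$, and we sum these bounds in \eqref{total}.
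\end{proof}

We return to \eqref{P} through the standard quadratic penalty reduction; see, e.g., \cite{LM}. Write $\Theta(x,y)$ for the objective of \eqref{P}. Let $\mu_i$ and $\varsigma_i^2$, with $\varsigma_i\ge0$, be the eigenvalues of $\Diag(\widehat\Sigma_f,\widehat\Sigma_g)$ and $\Diag(AA^*,BB^*)$, in decreasing order.

\begin{corollary}\label{constr}
Suppose that \eqref{P} has a KKT point $(\bar x,\bar y,\bar z)$ with $\|(\bar x,\bar y)\|\le R$ and $\|\bar z\|\le D$. Given $R,D,\eps>0$, one can find $(\hat x,\hat y)$ with
$$|\Theta(\hat x,\hat y)-\Theta(\bar x,\bar y)|\le3\eps,\qquad\|A^*\hat x+B^*\hat y-c\|\le3\eps/D .$$
For every $l\ge0$, the number of proximal calls for $p,q$, gradient calls for $f,g$, and products with $A,A^*,B,B^*$ is
$$O\Big(R\sqrt{\frac{\mu_{l+1}}\eps}+\frac{RD\,\varsigma_{l+1}}\eps+(l+1)\bar\chi(1+\log\bar\chi)\Big),\qquad
\bar\chi:=\log\Big(3+\frac{\mu_1R^2}\eps+\frac{RD\,\varsigma_1}\eps\Big).$$
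\end{corollary}

\begin{proof}
Let $\sigma:=D^2/\eps$, $\psi:=p+q$ and $h:=f+g+\frac\sigma2\|A^*x+B^*y-c\|^2$. A proximal call for $\psi$ splits into one for $p$ and one for $q$. Assumption \ref{A1} holds with $\Sigma=\Diag(\widehat\Sigma_f+2\sigma AA^*,\widehat\Sigma_g+2\sigma BB^*)$, and $\lambda_{2l+1}\le\mu_{l+1}+2\sigma\varsigma_{l+1}^2$ by Weyl's inequality.

Put $t:=D\|A^*x+B^*y-c\|/\eps$. Then $F=\Theta+\eps t^2/2$, and the KKT conditions give $\Theta(x,y)\ge\Theta(\bar x,\bar y)-\eps t$. Hence Assumption \ref{A2} holds with $\bar u=(\bar x,\bar y)$. At the output of Theorem \ref{upper} we have $t^2/2-t\le1$, so $t<3$. This gives both error bounds, and Theorem \ref{upper}(b) gives the count.
\end{proof}

\begin{remark}
Since $\lambda_i\le\tr\Sigma/i$, Theorem \ref{upper}(c) bounds the same count by
$$O\Big(1+\big(R^2(\tr\widehat\Sigma_f+\tr\widehat\Sigma_g)/\eps\big)^{1/3}+\big(RD(\|A\|_F+\|B\|_F)/\eps\big)^{2/3}\Big).$$
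The corresponding exponents in terms of operator norms are $1/2$ and $1$ \cite{OCLP,OX}. If $p$ is the indicator of the semidefinite cone, the bound counts projections onto that cone.
\end{remark}

\subsection{The lower bounds}

We use nested convex functions in the manner of Nemirovsky and Yudin \cite{NY}, with smoothing as in \cite{GN} for gradients. Hidden orthogonal directions are a standard device against proximal oracles \cite{WS}. The difficulty specific to our setting is that $h$ is known and the method may choose any proximal parameter.

Fix $k\ge1$, slopes $s_i>0$, radii $r_i>0$ and centers $m_i=0$, for $i\le k$. On a Euclidean space with first coordinates $z_1,\dots,z_k$, let
$$W(z):=\max_{i\le k}s_i\big(r_i/3+|z_i-m_i|\big).$$
The \emph{pieces} of $W$ are the affine functions $\ell(z)=s_i(r_i/3\pm(z_i-m_i))$. To \emph{refine} $W$ along $\ell$, replace $(m_i,r_i,s_i)$ by $(m_i\mp2r_i/3,\,r_i/3,\,s_i/3)$, and then multiply all slopes by $k/(k+1)$. Let $W_1:=W$, and let $W_{j+1}$ be the refinement of $W_j$ along a piece $\ell_j$. Then
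\begin{equation}\label{W}
W_{j+1}\le\frac k{k+1}W_j,\qquad
\min W_{j+1}\ge\frac13\,25^{-j/k}\Big(\prod_{i\le k}s_ir_i\Big)^{1/k},
\end{equation}
with the initial slopes and radii on the right. The first inequality follows from the triangle inequality and $7/27<1/3$. For the second, note that the minimum is the largest current value of $s_ir_i/3$, and that a refinement divides $\prod s_ir_i$ by at most $9e<25$. The boxes $\{|z_i-m_i|\le r_i\ \forall i\}$ are nested, and $\ell_j\le0$ on the box of $W_{j+1}$. Hence the last center $m$ lies in the initial box and satisfies $\ell_j(m)\le0$ for every piece used.

\begin{lemma}\label{resist}
Let $\phi$ be a maximum of finitely many affine functions, or $\phi\equiv-\infty$. Let $v,\eta$ be vectors, let $\tau>0$, and let $s$ be the largest slope of $W$. There are a piece $\ell$ of $W$, a point $z^0$ and $\alpha\in[0,1]$ such that:
\begin{itemize}
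\item[$(a)$] $\ell(z^0)=W(z^0)$, and $(v-z^0)/\tau-\alpha\eta$ is a linear combination of gradients of pieces of $\phi$;
\item[$(b)$] for $\phi^+:=\max\{\phi,\ell+\ip\eta\cdot\}$ and $z:=\Prox_{\tau\phi^+}(v)$, we have $\|z-z^0\|\le\tau\alpha s$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi_\gamma:=\max\{\phi,\gamma+\ip\eta\cdot\}$. The point $\Prox_{\tau\phi_\gamma}(v)$ is a bounded continuous function of $\gamma\in\mathbb R$. So for some $\gamma$ it is a point $z^0$ with $W(z^0)=\gamma$. Choose $\ell$ active at $z^0$. The vector $(v-z^0)/\tau$ is a convex combination of gradients of active pieces of $\phi_\gamma$. Let $\alpha$ be the weight of the piece $\gamma+\ip\eta\cdot$. This gives (a). Since $\phi_\gamma(z^0)=\phi^+(z^0)$ and $\gamma\le\ell(z)+s\|z-z^0\|$,
$$\tau^{-1}\ip{v-z^0}{z-z^0}\le\phi^+(z)-\phi^+(z^0)+\alpha s\|z-z^0\| .$$
Adding the subgradient inequality $\tau^{-1}\ip{v-z}{z^0-z}\le\phi^+(z^0)-\phi^+(z)$ proves (b).
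\end{proof}

\begin{theorem}\label{lower}
Let $\Sigma\succeq0$ and $R,\eps>0$ be given, and let $N\ge1$ be an integer with $475N<\nu_*(\eps)$.
\begin{itemize}
\item[$(a)$] Suppose that $n\ge3N+2$. There is a convex quadratic $h$ with $\nabla^2h\preceq\Sigma$ with the following property. For every deterministic method that knows $h$ and makes at most $N$ proximal calls, there is a polyhedral $\psi$, with domain in $\{\|u\|\le R\}$, on which the output satisfies $F(\hat u)>\min F+\eps$.
\item[$(b)$] Let $\psi\equiv0$. For every deterministic method that makes at most $N$ gradient calls, there is an $h$ satisfying Assumption \ref{A1}, with a minimizer in $\{\|u\|\le R\}$, on which $F(\hat u)>\min F+\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
We work in an orthonormal eigenbasis of $\Sigma$ and may assume that exactly $N$ calls are made. Put $g_k:=(\lambda_1\cdots\lambda_k)^{1/k}$. We first find $k\le\min\{N,n\}$ with
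\begin{equation}\label{k}
g_kR^2/\eps>360\,Nk\,625^{N/k}.
\end{equation}
The inequality in \eqref{index} fails for $\nu=475N$. Let $k'\ge1$ be the number of $i$ with $\lambda_iR^2/\eps>\nu^2$. If $k'\ge N$, then $k=N$ works, since $475^2>360\cdot625$. Otherwise $k=k'$ works, since then $g_kR^2/\eps>\nu^2e^{\nu/k}$.

In both parts we use the following observation. If convex functions satisfy $\phi'\ge\phi$ with equality at $\Prox_{\tau\phi}(v)$, then they have the same proximal point and the same Moreau envelope value at $v$.

\medskip\noindent{\bf Proof of Part (a).}
Let $h(u):=\frac12\sum_{i\le k}\lambda_iu_i^2$, and take
$$\varrho:=R/\sqrt{5N},\qquad s_i:=\varrho/2,\qquad r_i:=\sqrt{2\eps\lambda_i/k},\qquad\phi_0:\equiv-\infty .$$
We construct the conjugate of $\psi$. At the $j$th call $(v_j,t_j)$, choose a unit vector $d_j$ orthogonal to the first $k$ coordinate axes, to $d_1,\dots,d_{j-1}$ and to $v_1,\dots,v_j$. Put
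$$\eta_j:=\varrho\,(2d_1+\dots+2d_{j-1}+d_j).$$
Apply Lemma \ref{resist} to $\phi_{j-1}$, $W_j$, $\eta_j$, $v=v_j/t_j$ and $\tau=1/t_j$. It gives $\ell_j$, $\phi_j:=\phi^+$ and a point $z$. Answer the call as for the conjugate function $\phi_j^*$, and refine $W_j$ along $\ell_j$.

After the last call, choose $d_{N+1}$ and $\eta_{N+1}$ in the same way with $v_{N+1}:=\hat u$. This is possible because $n\ge3N+2$. Let $\ell_{N+1}$ be the constant $\min W_{N+1}$, and put $\phi_{N+1}:=\max\{\phi_N,\ell_{N+1}+\ip{\eta_{N+1}}\cdot\}$. Define $\psi:=\phi_{N+1}^*$, that is,
\begin{equation}\label{psi}
\psi(u)=\min\Big\{-\sum_i\pi_i\ell_i(0)\ \Big|\ \sum_i\pi_i(\nabla\ell_i+\eta_i)=u,\ \ \pi\ge0,\ \ \sum_i\pi_i=1\Big\}.
\end{equation}
Its domain lies in the ball, since $\|\nabla\ell_i+\eta_i\|^2\le(4N+1)\varrho^2\le R^2$.

We check that the $j$th answer is correct for $\psi$. Let $z^0$ and $\alpha$ be as in Lemma \ref{resist} at that call, and let $i>j$. We have $\ip{d_j}{z^0}=-\tau\alpha\varrho$ and $\|z-z^0\|\le\tau\alpha\varrho/2$, and $z$ is orthogonal to $d_{j+1},d_{j+2},\dots$. Therefore
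\begin{align*}
\ip{\eta_i-\eta_j}z&=\varrho\ip{d_j}z\le-\tau\alpha\varrho^2/2,\\
\ell_i(z)-\ell_j(z)&\le W_j(z)-\ell_j(z)\le\varrho\|z-z^0\|\le\tau\alpha\varrho^2/2 .
\end{align*}
So $\phi_{N+1}(z)=\phi_j(z)$. By the observation above and Moreau's identity, $\psi$ and $\phi_j^*$ have the same proximal point $v_j-t_jz$, with the same value $\ip z{v_j-t_jz}-\phi_j(z)$. Their values at $v_j$ also agree, because $\ip{d_j}{v_j}=0$ forces $\pi_i=0$ for $i\ge j$ in \eqref{psi}.

For the same reason, either $F(\hat u)=+\infty$, or the optimal weights for $\hat u$ in \eqref{psi} have $\pi_{N+1}=0$. In the second case, let $m$ be the last center. The inequality $\frac12\lambda_i\hat u_i^2\ge-m_i\hat u_i-m_i^2/(2\lambda_i)$ gives
$$F(\hat u)\ge-\sum_{j\le N}\pi_j\ell_j(m)-\sum_{i\le k}\frac{m_i^2}{2\lambda_i}\ge-\eps .$$
On the other hand, $F(\eta_{N+1})\le-\min W_{N+1}$, and by \eqref{W} and \eqref{k},
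$$(\min W_{N+1})^2\ge\frac{\eps\,g_kR^2}{90Nk}\,625^{-N/k}>4\eps^2 .$$
Hence $\min F<-2\eps$, which proves (a).

\medskip\noindent{\bf Proof of Part (b).}
Work in $\mathbb R^k$ with the variables $z_i=\sqrt{\lambda_i}\,u_i$. Take $r_i:=R\sqrt{\lambda_i/k}$, $s_i:=r_i/(12k)$ and $\phi_0:\equiv0$, and regard the output as call $N+1$. At the $j$th call, apply Lemma \ref{resist} with $\eta=0$ and $\tau=1$ to get $\ell_j$, $\phi_j$, $z^0$ and $z$. Answer with the Moreau envelope of $\phi_j$, and refine along $\ell_j$. Let $h(u)$ be the Moreau envelope of $\phi_{N+1}$ at $(\sqrt{\lambda_i}\,u_i)_{i\le k}$. It satisfies Assumption \ref{A1}. Its minimum is $0$, attained at a point of norm at most $R$ that corresponds to the last center.

Put $\gamma:=W_j(z^0)$. The inequalities $s_i\le r_i/(12k)$ persist under refinement, so the largest slope satisfies $s^2\le\gamma/(4k)$. For $i>j$,
$$\ell_i(z)\le\frac k{k+1}\Big(1+\frac1{4k}\Big)\gamma\le\Big(1-\frac1{4k}\Big)\gamma\le\ell_j(z).$$
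So all answers are correct for $h$. For $j=N+1$, the last inequality together with \eqref{W} and \eqref{k} gives
$$h(\hat u)\ge\frac34\min W_{N+1}\ge\frac{g_kR^2}{48k^2}\,25^{-N/k}>\eps .\qedhere$$
\end{proof}

\begin{remark}
If $\lambda_i=Li^{-\gamma}$, then the inequality in \eqref{index} fails for every $\nu\le n$ with $e\nu^{\gamma+2}<LR^2/\eps$. Theorem \ref{upper}(c) is therefore optimal in high dimension up to a constant depending on $\gamma$, for each of the two oracles separately. For general spectra, we do not know whether the factor $1+\log\chi$ can be removed. The lower bounds cover deterministic methods for \eqref{C}; we have not proved one for randomized methods or for the constraint term in Corollary \ref{constr}.
\end{remark}

\end{document}
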